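\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\QH}{Q_{\mathrm{HW}}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}
\def\N{\mathcal{N}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Superadditivity of the coherent information of bosonic thermal channels near transmissivity one half}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the quantum capacity of a single-mode bosonic Gaussian channel can be strictly larger than its coherent information. Consider the thermal channel with transmissivity $\eta=(1+\delta)/2$ and environment photon number $N_B>0$. If $0<\delta\le1/2$ and $N_B\le c\,\delta^6/n^4$, where $c>0$ is a universal constant, we show that no finite-energy input to $n$ uses, Gaussian or not, exceeds the Holevo--Werner rate. If $0<\delta\le10^{-5}$ and $\exp[-10^{-5}/(\delta\ln(1/\delta))]\le N_B\le\delta^4$, we give an explicit non-Gaussian input to a long block that does exceed this rate. Hence for every $n$ there is a thermal channel whose quantum capacity is strictly larger than its $n$-letter coherent information per use. This holds without an energy constraint and for every sufficiently large photon budget. Combined with a recent capacity formula, our construction also shows that the quantum capacity itself is nonadditive for a pair of single-mode Gaussian channels: a thermal channel of sufficiently high transmissivity and the pure-loss channel of transmissivity one half.
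\end{abstract}

\section{Introduction}

The quantum capacity $Q(\N)$ of a channel $\N$ is the best rate at which many uses of $\N$ can carry quantum information with vanishing error. It equals the limit of $\frac1nI_c(\N^{\otimes n})$, where $I_c$ is the coherent information optimized over inputs \cite{D05,WQ18}. The limit can be dropped for degradable channels \cite{DS05}, but not in general. There are finite-dimensional channels whose coherent information is superadditive, meaning that $Q(\N)>I_c(\N)$ \cite{DSS98}, and no single block length suffices for all of them \cite{CEM15}.

One can still hope that the limit is unnecessary for the basic channels of optics. The main example is the thermal channel $\L_{\eta,N_B}$, which models a fiber or free-space link with transmissivity $\eta$ and background radiation of mean photon number $N_B$. Holevo and Werner \cite{HW01} evaluated its coherent information on thermal inputs. At high input energy, this gives the achievable rate
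\begin{equation}\label{eq:HW}
\QH\equiv\ln\frac{\eta}{1-\eta}-g(N_B),\qquad g(x)\equiv(x+1)\ln(x+1)-x\ln x .
\end{equation}
For $N_B=0$ and $\eta\ge1/2$, this rate is the capacity \cite{WPG07}. For $N_B>0$, Sharma, Wilde, Adhikari, and Takeoka \cite{SWAT18} proved upper bounds that leave little room for superadditivity at low noise; see also \cite{RMG18,NAJ19,FKG21}. These bounds do not decide whether superadditivity occurs.

Two recent developments favor a single-letter formula. First, thermal inputs achieve the capacity in explicit low-noise regions \cite{MCFGL26,X26a,X26b}, in parallel with finite-dimensional results \cite{BLL26}. Second, a single-mode Gaussian channel has positive capacity exactly when it is not antidegradable, and one use of a thermal channel already detects this \cite{MCFGL26}.

Gains from correlated inputs are also known, but they do not settle the question. Correlated Gaussian inputs can beat single-mode \emph{Gaussian} inputs \cite{NPJ20,MCFGL26}. Non-Gaussian single-mode inputs can do so too \cite{MCFGL26}, so this is not a comparison with $I_c$. Superactivation of Gaussian channels \cite{SSY11} involves two different channels, one of which has two modes. To prove superadditivity for a thermal channel, one has to bound the coherent information of all single-mode states, of arbitrarily high energy, and then beat that bound with many modes. In this paper we do both. To our knowledge, this is the first proof that the coherent information of a single-mode Gaussian channel can be superadditive.

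\section{Summary of results}

Throughout, we write
\begin{equation}
\delta\equiv2\eta-1,\qquad d\equiv\frac{1-\eta}{\eta}.
\end{equation}
Our main result is Theorem~\ref{thm:main}. There is a universal constant $c>0$ such that, if $0<\delta\le10^{-5}$ and
\begin{equation}\label{eq:window}
\exp\!\left(-\frac{10^{-5}}{\delta\ln(1/\delta)}\right)\le N_B\le c\,\frac{\delta^6}{n^4},
\end{equation}
then
\begin{equation}
I_c(\L_{\eta,N_B})=\tfrac12I_c(\L_{\eta,N_B}^{\otimes2})=\dots=\tfrac1nI_c(\L_{\eta,N_B}^{\otimes n})=\QH<Q(\L_{\eta,N_B}).
\end{equation}
For each $n$, the window \eqref{eq:window} is nonempty once $\delta$ is small enough. Thus no fixed block length gives the quantum capacity of all thermal channels.

The first half of the proof is an upper bound for $n$ uses (Theorem~\ref{thm:upper}). The environment consists of the lost modes $E$ and the modes $F$ that purify the thermal noise. The receiver can simulate $E$ by applying further attenuation \cite{CGH06}. An input beats $\QH$ exactly when $I(E;F)$ is larger than the amount $\Delta$ by which the entropy gain of this attenuation exceeds its minimum. We show that a small $\Delta$ forces the receiver's state to be nearly invariant under displacements. We then show that this near invariance implies $I(E;F)\le\Delta$, as long as the block is not too long.

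The second half is an explicit input for a long block (Theorem~\ref{thm:lower}). The sender prepares many modes in hot thermal states and displaces one of them. A quantum register records, in superposition, which one was displaced, and this register is sent as single photons through further uses of the same channel. If the receiver obtains most of the photons, the register adds to the coherent information. If the environment obtains most of them, the loss is capped, because thermal noise hides the position of the displacement. For $\eta$ near $1/2$ the two events are about equally likely, and the cap produces a net gain.

This construction builds on earlier ideas. Noise added by the sender can improve private communication, as shown in \cite{KGR05} for qubits and in \cite{SWAT18} for thermal channels. Smith and Yard \cite{SY08} convert privacy into coherent information by sending the purification of such noise through a separate erasure channel. Gains caused by logarithmic singularities of the entropy appear in \cite{S21,LLSSS23}. Here the thermal channel supplies its own erasure channel, and the gain pays for the uses spent on it.

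We also bound the shortest block that beats $\QH$ when $N_B$ is a fixed power of $\delta$ (Proposition~\ref{prop:length}). Finally, for every $\eta\in(1/2,1)$ and $N_B>0$, we show that assistance by the zero-capacity channel $\L_{1/2,0}$ gives a rate above $\QH$ (Theorem~\ref{thm:pair}).

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:gain} contains three general lemmas about attenuation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, Section~\ref{sec:compare} combines them, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The letter $C$, when it is not a system label, denotes a universal constant that may change from line to line. See \cite{H12} for background.

\bigskip\noindent\textbf{Entropies.}
We write $H$ for entropy and $I$ for mutual information. States of finitely many modes with finite energy have finite entropy. If $S$ is finite dimensional, then $H(S|B)\equiv H(S)-I(S;B)$ satisfies $|H(S|B)|\le\ln\dim S$. It is concave in the state and does not decrease under channels on $B$. It is uniformly continuous in trace norm, with a modulus that depends only on $\dim S$ \cite{W16}.

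\bigskip\noindent\textbf{A weighted norm.}
For a state $\sigma$ and a bounded operator $G$, let $\|G\|_\sigma\equiv\|\sigma^{1/4}G\sigma^{1/4}\|_2$. For every channel $\N$ we have \cite{U77}
\begin{equation}\label{eq:mono}
\|\N^\dagger(G)\|_\sigma\le\|G\|_{\N(\sigma)} .
\end{equation}

\bigskip\noindent\textbf{Characteristic functions.}
Let $\hat x$ collect the quadratures $\hat q_i,\hat p_i$ of $n$ modes, with $[\hat x_i,\hat x_j]=i\Omega_{ij}$. For $\xi\in\mathbb R^{2n}$, set $D(\xi)\equiv e^{i\xi\cdot\hat x}$ and $\chi_Y(\xi)\equiv\tr\{D(\xi)Y\}$. The map $Y\mapsto\chi_Y$ extends to an isometry from Hilbert--Schmidt operators to $L^2(d\xi/(2\pi)^n)$. Every state $\sigma$ therefore defines a probability measure
\begin{equation}
d\nu_\sigma(\xi)\equiv|\chi_{\sqrt\sigma}(\xi)|^2\,\frac{d\xi}{(2\pi)^n},
\end{equation}
and
\begin{equation}\label{eq:comm}
\big\|[D(\beta),\sqrt\sigma]\big\|_2^2=\int\big|e^{i\beta^T\Omega\xi}-1\big|^2\,d\nu_\sigma(\xi).
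\end{equation}
Fock states are written $\ket m$, with $m\in\mathbb N^n$ and $|m|=\sum_im_i$. The single-mode thermal state of mean photon number $N$ is $\theta(N)$, and its entropy is $g(N)$.

\bigskip\noindent\textbf{Thermal channels.}
Let $\B_t$ be the map that mixes systems $A$ and $C$ on beamsplitters of transmissivity $t$ and keeps the output $\sqrt t\,\hat x_A+\sqrt{1-t}\,\hat x_C$. The thermal channel is $\L_{t,N}(Y)\equiv\B_t(Y\otimes\theta(N))$. We omit tensor powers when the number of modes is clear. Then
\begin{equation}\label{eq:char}
\chi_{\L_{t,N}(Y)}(\xi)=\chi_Y(\sqrt t\,\xi)\,e^{-(1-t)(2N+1)|\xi|^2/4}.
\end{equation}
This formula extends $\L_{t,N}$ to a bounded map on Hilbert--Schmidt operators. On $n$ modes, $t^n\L_{t,N}^\dagger$ is an amplifier channel and so preserves the trace.

To dilate $\L_{\eta,N_B}$, let $CF$ be in the two-mode squeezed vacuum $\ket\psi_{CF}$, for which $\langle\hat c\hat f\rangle=\sqrt{N_B(N_B+1)}$, and set
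\begin{equation}\label{eq:dilation}
\hat x_B=\sqrt\eta\,\hat x_A+\sqrt{1-\eta}\,\hat x_C,\qquad
\hat x_E=\sqrt{1-\eta}\,\hat x_A-\sqrt\eta\,\hat x_C .
\end{equation}
The receiver holds $B$ and the environment holds $EF$. The state of $F$ is $\theta(N_B)$ for every input.

\bigskip\noindent\textbf{Coherent information and quantum capacity.}
For a finite-energy input $\rho$ with purifying system $R$, the coherent information is
\begin{equation}
I(R\rangle B)\equiv H(B)-H(RB)=H(B)-H(EF).
\end{equation}
Let $I_c(\N^{\otimes n},N_S)$ be its supremum over inputs with at most $N_S$ photons per mode on average. For the channels considered here, the energy-constrained quantum capacity is \cite{WQ18}
\begin{equation}\label{eq:cap}
Q(\N,N_S)=\sup_n\tfrac1nI_c(\N^{\otimes n},N_S).
\end{equation}
As in \cite{SWAT18}, we obtain the unconstrained quantities $I_c(\N^{\otimes n})$ and $Q(\N)$ by taking the supremum over $N_S$.

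\section{Entropy gain and near invariance under displacements}\label{sec:gain}

For $t\in(0,1)$ and an $n$-mode state $\sigma$, define
\begin{equation}
w_t(\sigma)\equiv\int\Big(1-e^{-\frac{1-t}{2t}|\xi|^2}\Big)\,d\nu_\sigma(\xi).
\end{equation}
By \eqref{eq:comm}, a small value of $w_t(\sigma)$ means that $\sqrt\sigma$ nearly commutes with displacements. In this section we bound $w_t$ by an entropy gain and derive two consequences. None of the constants depends on $n$.

Holevo showed that the entropy gain of $\L_{t,N}$ is at least $n\ln t$ \cite{H10}. The first lemma adds a remainder term.

\begin{lemma}\label{lem:gain}
For every finite-energy state $\sigma$ of $n$ modes, $t\in(0,1)$, and $N\ge0$,
\begin{equation}
H(\L_{t,N}(\sigma))-H(\sigma)-n\ln t\ge w_t(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Write $\L=\L_{t,N}$. Take complete eigenbases, $\sigma=\sum_j\lambda_j\ket{u_j}\bra{u_j}$ and $\L(\sigma)=\sum_i\mu_i\ket{v_i}\bra{v_i}$, and let $P_{ij}=\bra{v_i}\L(\ket{u_j}\bra{u_j})\ket{v_i}$. Then $\sum_iP_{ij}=1$ and $\sum_jP_{ij}=t^{-n}$. Hence $p_{ij}=P_{ij}\lambda_j$ and $q_{ij}=t^nP_{ij}\mu_i$ are probability distributions. We find that
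\begin{align}
H(\L(\sigma))-H(\sigma)-n\ln t&=\sum_{i,j}p_{ij}\ln\frac{p_{ij}}{q_{ij}}
\ge1-\Big(\sum_{i,j}\sqrt{p_{ij}q_{ij}}\Big)^2\\
&=1-t^n\Big(\tr\big\{\sqrt{\L(\sigma)}\,\L(\sqrt\sigma)\big\}\Big)^2\\
&\ge1-t^n\|\L(\sqrt\sigma)\|_2^2\ge w_t(\sigma).
\end{align}
The first equality uses $\sum_jp_{ij}=\mu_i$. The first inequality follows from Jensen's inequality and $-\ln y\ge1-y$. The second is the Cauchy--Schwarz inequality. The last follows from \eqref{eq:char}, a change of variables, and $2N+1\ge1$.
\end{proof}

The next lemma says that when $w_t(\sigma)$ is small, the output of a beamsplitter hardly depends on what enters its second port.

\begin{lemma}\label{lem:port}
There is a universal constant $C_0\ge1$ with the following property. Let $\sigma$ be an $n$-mode state, $t\in(0,1)$, $w=w_t(\sigma)$, and $\sigma_0=\L_{t,0}(\sigma)$. For $m,m'\in\mathbb N^n$, define
\begin{equation}\label{eq:Xmm}
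X_{mm'}\equiv\B_t(\sigma\otimes\ket m\bra{m'})-\langle m'|m\rangle\,\sigma_0 .
\end{equation}
Then $X_{00}=0$, and every bounded operator $Z$ satisfies
\begin{equation}
|\tr\{ZX_{mm'}\}|\le C_0^{|m|+|m'|}\Big[\sqrt w\,\big(\|Z\sqrt{\sigma_0}\|_2+\|\sqrt{\sigma_0}Z\|_2\big)+w\|Z\|_\infty\Big].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $(m,m')\ne(0,0)$. Identify vectors of $AR$ with Hilbert--Schmidt operators, so that $A$ acts by left multiplication and $R$ by right multiplication. Let $\Psi=\sqrt\sigma\otimes\ket0_C$. We regard $Z$ as acting on the kept output, so that $\|Z\Psi\|=\|Z\sqrt{\sigma_0}\|_2$ and $\|Z^\dagger\Psi\|=\|\sqrt{\sigma_0}Z\|_2$.

The discarded output $C'$ has quadratures $\hat x_{C'}=\sqrt t\,\hat x_C-\sqrt{1-t}\,\hat x_A$. With $r=\sqrt{(1-t)/t}$, this gives
\begin{equation}
D_C(\beta)=D_{C'}(\beta/\sqrt t)\,D_A(r\beta).
\end{equation}
Define $\tilde D(\beta)$ by replacing the last factor with right multiplication by $D(r\beta)$. Right multiplication reverses the sign of the symplectic form, and $1/t-r^2=1$. Hence $\tilde D$ obeys the same Weyl relations as $D_C$. By the Stone--von Neumann theorem, there is a normal $*$-homomorphism $\pi$ from bounded operators on $C$ to bounded operators on $C'R$ with $\pi(D_C(\beta))=\tilde D(\beta)$. Its range commutes with $Z$. By \eqref{eq:comm} and $\min\{1,y\}\le2(1-e^{-y})$,
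\begin{equation}\label{eq:close}
\|(D_C(\beta)-\tilde D(\beta))\Psi\|^2\le\int\min\{4,r^2|\beta|^2|\xi|^2\}\,d\nu_\sigma(\xi)\le8(1+|\beta|)^2w .
\end{equation}

Let $J$ be the set of modes on which $m$ or $m'$ is nonzero, so $|J|\le|m|+|m'|$. For $u\in\{0,m,m'\}$, let $O_u=\bigotimes_{i\in J}\ket{u_i}\bra0$, extended by the identity on the other modes of $C$. The characteristic function of $\ket{u_i}\bra0$ has modulus
\begin{equation}
e^{-|\beta_i|^2/4}\,\frac{(|\beta_i|^2/2)^{u_i/2}}{\sqrt{u_i!}}\le2^{u_i/2}e^{-|\beta_i|^2/8}.
\end{equation}
Expand $O_u$ in displacements of the modes in $J$, and use \eqref{eq:close} with $1+|\beta|\le\prod_{i\in J}(1+|\beta_i|)$. This gives
\begin{equation}
O_u\Psi=\pi(O_u)\Psi+v_u,\qquad\|v_u\|\le C^{|m|+|m'|}\sqrt w .
\end{equation}
Therefore
\begin{align}
\tr\{Z\B_t(\sigma\otimes\ket m\bra{m'})\}&=\langle O_{m'}\Psi,ZO_m\Psi\rangle\\
&=\langle Z^\dagger\Psi,\pi(O_{m'}^\dagger O_m)\Psi\rangle+\langle v_{m'},\pi(O_m)Z\Psi\rangle\nonumber\\
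&\qquad+\langle\pi(O_{m'})Z^\dagger\Psi,v_m\rangle+\langle v_{m'},Zv_m\rangle .
\end{align}
We have $O_{m'}^\dagger O_m=\langle m'|m\rangle O_0$ and $\pi(O_0)\Psi=\Psi-v_0$. So the first term equals $\langle m'|m\rangle(\tr\{Z\sigma_0\}-\langle Z^\dagger\Psi,v_0\rangle)$. Since $\|\pi(O_u)\|_\infty\le1$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The third lemma controls the one-sided norms in Lemma~\ref{lem:port} by the weighted norm, at the price of one more attenuation.

\begin{lemma}\label{lem:sides}
Let $\sigma$ be an $n$-mode state, $t\in(0,1)$, $G$ a bounded operator, and $Z=\L_{t,0}^\dagger(G)$. Then
\begin{equation}
\|Z\sqrt\sigma\|_2+\|\sqrt\sigma Z\|_2\le2\|G\|_{\L_{t,0}(\sigma)}+\frac{4\sqrt{w_t(\sigma)}}{1-t}\,\|G\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=\sqrt\sigma$. We have the identity $\|ZY\|_2^2+\|YZ\|_2^2=2\|Z\|_\sigma^2+\|[Z,Y]\|_2^2$. In view of \eqref{eq:mono}, it suffices to prove
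\begin{equation}\label{eq:commbound}
\|[Z,Y]\|_2\le\frac{2\sqrt{2w_t(\sigma)}}{1-t}\,\|G\|_\infty .
\end{equation}

Let $\tau=(1-t)^nt^{\hat n}$, where $\hat n$ is the total photon number, and let $\tau_\beta=D(\beta)\tau D(\beta)^\dagger$. Below, $\int$ means $\int d\beta/(2\pi)^n$, so that $\int\tau_\beta=I$. Projecting the discarded output of $\L_{t,0}$ onto the vacuum gives the Kraus operator $t^{\hat n/2}$. Projecting it onto any other coherent state gives the same operator with a displacement on each side. Hence
\begin{equation}
Z=\int\sqrt{\tau_\beta}\,G_\beta\sqrt{\tau_\beta},
\end{equation}
where each $G_\beta$ is a displaced copy of $G$.

Put $y_\beta=\tr\{\tau_\beta Y\}$. For any Hilbert--Schmidt operator $K$,
\begin{align}
|\tr\{K[Z,Y]\}|&=\Big|\int\tr\big\{K\big[\sqrt{\tau_\beta}G_\beta\sqrt{\tau_\beta},\,Y-y_\beta\big]\big\}\Big|\\
&\le\|G\|_\infty\int\big(\|K\sqrt{\tau_\beta}\|_2+\|\sqrt{\tau_\beta}K\|_2\big)\,\|(Y-y_\beta)\sqrt{\tau_\beta}\|_2\\
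&\le2\|G\|_\infty\|K\|_2\Big(\int\big(\tr\{\tau_\beta Y^2\}-y_\beta^2\big)\Big)^{1/2}.
\end{align}
The equality holds because scalars drop out of a commutator. Both inequalities follow from the Cauchy--Schwarz inequality, and the second also uses $\int\tau_\beta=I$. By Plancherel's theorem, the last integral equals
\begin{equation}
\int\big(1-|\chi_\tau(\xi)|^2\big)\,d\nu_\sigma(\xi)=\int\Big(1-e^{-\frac{1+t}{2(1-t)}|\xi|^2}\Big)\,d\nu_\sigma(\xi)\le\frac{2w_t(\sigma)}{(1-t)^2}.
\end{equation}
Here we used $1-e^{-ay}\le a(1-e^{-y})$ with $a=2/(1-t)^2\ge1$. This proves \eqref{eq:commbound}.
\end{proof}

\section{Upper bound on the coherent information of finitely many uses of a thermal channel}\label{sec:upper}

In this section we determine $I_c(\L_{\eta,N_B}^{\otimes n})$ exactly when $N_B$ is small in terms of $\delta$ and $n$. We need two more tools: a way to bound mutual information by testing, and a linear map that produces the state of $EF$ from that of $B$.

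\subsection{A bound on mutual information}

The proof of the next lemma uses a known comparison of relative entropy with its second derivative along a segment; see, e.g., \cite{GR22}.

\begin{lemma}\label{lem:test}
Let $\rho_{EF}$ be a state with $\rho_F=\sum_l\theta_l\ket l\bra l$ and all $\theta_l>0$. Let $\omega=\rho_E\otimes\rho_F$ and $a,b\ge0$. Suppose that
\begin{equation}
\tr\{G(\rho_{EF}-\omega)\}\le a\|G\|_\omega+b
\end{equation}
for every bounded Hermitian $G$ that satisfies, in the sense of quadratic forms,
\begin{equation}\label{eq:order}
-\ln2\le G\le-2\,I_E\otimes\ln\rho_F .
\end{equation}
Then $I(E;F)\le2a^2+4b$.
\end{lemma}

\begin{proof}
First assume finite dimensions, and restrict to the support of $\omega$. Let $X=\rho_{EF}-\omega$, $\omega_s=\omega+sX$, and $f(s)=\tr\{\omega_s(\ln\omega_s-\ln\omega)\}$. Then $f(0)=f'(0)=0$ and $f(1)=I(E;F)$. Choose $G=\ln\omega_{1/2}-\ln\omega$, so that $\tr\{GX\}=f'(1/2)$.

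By the Cauchy--Schwarz inequality,
\begin{equation}
\rho_{EF}\le\sum_l\theta_l^{-1}\bra l\rho_{EF}\ket l\otimes\ket l\bra l\le\rho_E\otimes\rho_F^{-1}.
\end{equation}
Thus $\omega/2\le\omega_{1/2}\le\rho_E\otimes\rho_F^{-1}$, and \eqref{eq:order} follows from operator monotonicity of the logarithm.

Next, $f''(s)=\int_0^\infty\tr\{X(\omega_s+u)^{-1}X(\omega_s+u)^{-1}\}\,du$. As a function of $\omega_s$, this is nonincreasing and homogeneous of degree $-1$. Since $\omega_s/(1-s)$ increases with $s$, the function $(1-s)f''(s)$ is nonincreasing. Therefore
\begin{equation}\label{eq:f1}
f(1)=\int_0^1(1-s)f''(s)\,ds\le2\int_0^{1/2}f''(s)\,ds=2f'(1/2).
\end{equation}

Let $G_s=\frac{d}{ds}\ln\omega_s$. In an eigenbasis of $\omega_s$, $f''(s)$ is the sum of the numbers $|(G_s)_{ij}|^2$, weighted by the logarithmic means of the corresponding eigenvalues. The same sum with geometric means is $\|G_s\|_{\omega_s}^2$. For $s\le1/2$ we have $\omega\le2\omega_s$, so $\|G_s\|_\omega^2\le2\|G_s\|^2_{\omega_s}\le2f''(s)$. As $G=\int_0^{1/2}G_s\,ds$, we get $\|G\|_\omega^2\le f'(1/2)$.

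The hypothesis now gives $f'(1/2)\le a\sqrt{f'(1/2)}+b$, and so $f'(1/2)\le a^2+2b$. The claim follows from \eqref{eq:f1}.

In infinite dimensions, apply to each of $E$ and $F$ a channel $Y\mapsto PYP+\tr\{(I-P)Y\}\ket\perp\bra\perp$. Here $P$ is a finite-rank projection, diagonal in the basis $\{\ket l\}$ in the case of $F$. The adjoint channel maps an operator obeying \eqref{eq:order} for the truncated state to one obeying \eqref{eq:order} for $\rho_{EF}$, because the weight of $\ket\perp$ is at least each discarded $\theta_l$. By \eqref{eq:mono}, the truncated state then satisfies the hypothesis. Now let $P\to I$ and use lower semicontinuity of mutual information.
\end{proof}

\subsection{A linear map from the receiver to the environment}

Let $0<\delta\le1/2$ and $N_B>0$, and set
\begin{equation}\label{eq:params}
t=\sqrt d,\qquad N'=\frac{1+t}{t}N_B,\qquad \zeta=\frac{nN_B^{1/4}}{\sqrt\delta}.
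\end{equation}
Then $t\ge1/2$ and $1-t\ge\delta/2$. By \eqref{eq:char},
\begin{equation}\label{eq:weak}
\L_{t,0}\circ\L_{t,N'}\circ\L_{\eta,N_B}=\L_{1-\eta,N_B},
\end{equation}
so two attenuations turn the state of $B$ into the state of $E$. To reproduce the correlations with $F$ as well, we feed the first attenuation with an operator $\kappa_{CF}$ that need not be positive. Below, $\theta_l$ denotes the eigenvalue of $\theta(N_B)^{\otimes n}$ on $\ket l$.

\begin{lemma}\label{lem:kappa}
Suppose that $\zeta$ is at most a sufficiently small universal constant. Let $\sigma$ and $\rho_{EF}$ be the states of the receiver and the environment for some input to $\L_{\eta,N_B}^{\otimes n}$, and define $X_{mm'}$ from $\sigma$ and $t$ by \eqref{eq:Xmm}. Then
\begin{equation}\label{eq:expansion}
\rho_{EF}-\rho_E\otimes\rho_F=\sum_{(m,m')\ne(0,0)}\ \sum_{l,l'}\lambda^{ll'}_{mm'}\,\L_{t,0}(X_{mm'})\otimes\ket l\bra{l'},
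\end{equation}
with coefficients that satisfy
\begin{equation}\label{eq:sum}
\sum_{(m,m')\ne(0,0)}\ \sum_{l,l'}|\lambda^{ll'}_{mm'}|\,C_0^{|m|+|m'|}(\theta_l\theta_{l'})^{-1/4}\le C\zeta .
\end{equation}
\end{lemma}

\begin{proof}
We first treat one pair of modes $CF$. Define
\begin{equation}
\mu=-\sqrt{\frac{\eta N_B(N_B+1)}{t(1-t)}},\qquad
\Sigma=\begin{bmatrix}1+N'&\mu\\ \mu&1+N_B\end{bmatrix},\qquad
\begin{bmatrix}x&z\\ z&y\end{bmatrix}=I-\Sigma^{-1}.
\end{equation}
The number $\varepsilon=\sqrt{N_B/\delta}$ is at most $\zeta$, and hence small. So $\Sigma>0$, $|z|\le C\varepsilon$, and each of $|x|$, $|y|$, $|\det\Sigma-1|$ is at most $C\varepsilon^2$. Let
\begin{equation}
\kappa=(\det\Sigma)^{-1}\,e^{z\hat c^\dagger\hat f^\dagger}\,x^{\hat c^\dagger\hat c}\,y^{\hat f^\dagger\hat f}\,e^{z\hat c\hat f}.
\end{equation}
Its matrix elements are
\begin{equation}
\bra{m,l}\kappa\ket{m',l'}=(\det\Sigma)^{-1}\sum x^uy^vz^{r+r'}\sqrt{\tbinom mr\tbinom lr\tbinom{m'}{r'}\tbinom{l'}{r'}},
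\end{equation}
where the sum runs over $u,v,r,r'\ge0$ with $(m,l,m',l')=(u+r,\,v+r,\,u+r',\,v+r')$. Put $h=\max\{m+m',l+l'\}$. There are at most $h+1$ terms, each square root is at most $2^h$, and $2u+2v+r+r'\ge h$. Hence
\begin{equation}\label{eq:entries}
|\bra{m,l}\kappa\ket{m',l'}|\le(\det\Sigma)^{-1}(C\varepsilon)^h .
\end{equation}
In particular, $\kappa$ is trace class.

The expectation of $\kappa$ in a coherent state $\ket{\alpha,\beta}$ is $(\det\Sigma)^{-1}\exp(-s^\dagger\Sigma^{-1}s)$, where $s=(\alpha,\bar\beta)^T$. Thus $\kappa$ has unit trace and a centered Gaussian characteristic function. Its marginals are $\theta(N')$ and $\theta(N_B)$, and its cross moments are $\langle\hat c\hat f\rangle=\mu$ and $\langle\hat c^\dagger\hat f\rangle=0$. We claim that
\begin{equation}\label{eq:simulate}
\rho_{EF}=\big((\L_{t,0}\circ\B_t)\otimes\operatorname{id}_F\big)(\sigma\otimes\kappa^{\otimes n}).
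\end{equation}
For an input $\rho$, the characteristic function of either side is $\chi_\rho(\sqrt{1-\eta}\,\xi_E)$ times a centered Gaussian in $(\xi_E,\xi_F)$. The $E$ blocks of the two Gaussians agree by \eqref{eq:weak}. Both $F$ blocks are those of $\theta(N_B)$. The cross terms agree by \eqref{eq:dilation}, because $\sqrt{t(1-t)}\,\mu=-\sqrt{\eta N_B(N_B+1)}$. This proves \eqref{eq:simulate}.

Setting $\mu=0$ in the definition of $\kappa$ gives $\kappa_0=\theta(N')\otimes\theta(N_B)$, which obeys a bound of the form \eqref{eq:entries} too. With $\kappa_0$ in place of $\kappa$, the right side of \eqref{eq:simulate} is $\rho_E\otimes\rho_F$. Let
\begin{equation}
\lambda_{mm'}^{ll'}=\bra{m,l}\big(\kappa^{\otimes n}-\kappa_0^{\otimes n}\big)\ket{m',l'}.
\end{equation}
The $F$ marginals agree, so $\sum_m\lambda^{ll'}_{mm}=0$. We may therefore subtract $\langle m'|m\rangle\sigma_0$ from each $\B_t(\sigma\otimes\ket m\bra{m'})$, which gives \eqref{eq:expansion}.

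It remains to prove \eqref{eq:sum}. Its weights factor over the modes. For one pair of modes, consider the weighted sum of the absolute entries of $\kappa$ or of $\kappa_0$. The term with $h=0$ is $1+O(\varepsilon^2)$. By \eqref{eq:entries}, the other terms add up to at most
\begin{equation}
\sum_{h\ge1}(h+1)^4\big(C\varepsilon N_B^{-1/4}\big)^h\le C\zeta/n,
\end{equation}
since $\varepsilon N_B^{-1/4}=\zeta/n$. Also $\varepsilon^2\le\zeta/n$. For $n$ pairs, all terms except the one with every index zero therefore add up to at most $n(C\zeta/n)(1+C\zeta/n)^{n-1}\le C\zeta$.
\end{proof}

\subsection{Optimality of the Holevo--Werner rate for $n$ uses}

\begin{theorem}\label{thm:upper}
There is a universal constant $c\in(0,1]$ such that, if $n\ge1$, $0<\delta\le1/2$, and $0<N_B\le c\,\delta^6/n^4$, then
\begin{equation}
I_c(\L_{\eta,N_B}^{\otimes n})=n\QH .
\end{equation}
\end{theorem}

\begin{proof}
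Fix a finite-energy input, and let $\sigma$ be the receiver's state. Define $\Delta=H(E)-H(B)-n\ln d$. Since $H(F)=ng(N_B)$,
\begin{equation}\label{eq:identity}
H(B)-H(EF)=n\QH-\Delta+I(E;F).
\end{equation}
For the inputs $\theta(V)^{\otimes n}$, we have $\Delta\to0$ as $V\to\infty$. So $I_c(\L_{\eta,N_B}^{\otimes n})\ge n\QH$, and it remains to show that $I(E;F)\le\Delta$ for every input.

We use the parameters in \eqref{eq:params}. The hypothesis says that $\zeta\le c^{1/4}\delta$, so Lemma~\ref{lem:kappa} applies if $c$ is small. Let $\sigma_1=\L_{t,N'}(\sigma)$, so that $\rho_E=\L_{t,0}(\sigma_1)$ by \eqref{eq:weak}. Applying Lemma~\ref{lem:gain} to both attenuations and adding gives
\begin{equation}
w_t(\sigma)+w_t(\sigma_1)\le\Delta .
\end{equation}
Moreover, $\ket0\bra0\le(1+N')\theta(N')$ implies that $\sigma_0\le(1+N')^n\sigma_1\le2\sigma_1$ for small $c$.

Let $K$ be a bounded operator on $E$ and $Z=\L_{t,0}^\dagger(K)$. Apply Lemma~\ref{lem:port} to $\sigma$, replace $\sigma_0$ by $2\sigma_1$ in the resulting norms, and apply Lemma~\ref{lem:sides} to $\sigma_1$. Since $1-t\ge\delta/2$, we obtain
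\begin{equation}\label{eq:block}
|\tr\{K\L_{t,0}(X_{mm'})\}|\le C\,C_0^{|m|+|m'|}\Big(\sqrt\Delta\,\|K\|_{\rho_E}+\frac\Delta\delta\|K\|_\infty\Big).
\end{equation}

Now let $\omega=\rho_E\otimes\rho_F$, let $G$ be as in \eqref{eq:order}, and write $G_{l'l}=\bra{l'}G\ket l$. These blocks satisfy
\begin{equation}\label{eq:blocks}
\|G_{l'l}\|_{\rho_E}\le(\theta_l\theta_{l'})^{-1/4}\|G\|_\omega,\qquad
\|G_{l'l}\|_\infty\le4(\theta_l\theta_{l'})^{-1/4}.
\end{equation}
The first bound follows from $\|G\|_\omega^2=\sum_{l,l'}\sqrt{\theta_l\theta_{l'}}\,\|G_{l'l}\|_{\rho_E}^2$. The second follows because $G+\ln2$ is positive and its $l$th diagonal block is at most $\ln2-2\ln\theta_l\le4\theta_l^{-1/2}$.

Insert \eqref{eq:block}, with $K=G_{l'l}$, into \eqref{eq:expansion}. By \eqref{eq:blocks} and \eqref{eq:sum},
\begin{equation}
\tr\{G(\rho_{EF}-\omega)\}\le C\zeta\sqrt\Delta\,\|G\|_\omega+C\zeta\Delta/\delta .
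\end{equation}
Lemma~\ref{lem:test} then gives $I(E;F)\le C(\zeta^2+\zeta/\delta)\Delta\le Cc^{1/4}\Delta$. This is at most $\Delta$ when $c$ is small enough.
\end{proof}

\section{Lower bound on the quantum capacity of thermal channels}\label{sec:lower}

We now construct inputs that beat $\QH$. We first study a block of channel uses accompanied by an abstract register. After that, we send the register through the channel itself.

\subsection{A register whose loss has a bounded cost}

We need two facts about the hot thermal state $\tau_V=\theta(V)^{\otimes M}$, with $M$ fixed and $V\to\infty$. First, $\|D(\beta)\tau_VD(\beta)^\dagger-\tau_V\|_1\to0$ for each $\beta$. This follows from Pinsker's inequality, since the relative entropy of the two states is $\frac12|\beta|^2\ln(1+1/V)$. Second, for each $t\in(0,1)$ and each trace-class operator $K_{CF}$,
\begin{equation}\label{eq:hot}
\big\|(\B_t\otimes\operatorname{id}_F)(\tau_V\otimes K_{CF})-\tau_{tV}\otimes\tr_CK_{CF}\big\|_1\to0 .
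\end{equation}
Indeed, Lemma~\ref{lem:gain} gives $w_t(\tau_V)\le M[g(tV)-g(V)-\ln t]\to0$. Lemma~\ref{lem:port} then proves \eqref{eq:hot} for operators of the form $\ket m\bra{m'}_C\otimes K_F$. These span a dense subspace, and the left side of \eqref{eq:hot} never exceeds $2\|K_{CF}\|_1$.

Let $S=S_1\cdots S_k$ be a register of $k$ systems, each of dimension $L$. Label an orthonormal basis of $S$ by $j=1,\dots,M$, where $M=L^k$. Let $A=A_1\cdots A_M$ consist of one mode for each basis vector. For $x>0$, set $\xi=\sqrt{2x/d}$ and define the finite-energy state
\begin{equation}\label{eq:input}
\rho^V_{SA}=\frac1M\sum_{j,j'=1}^M\ket j\bra{j'}_S\otimes e^{i\xi\hat q_{A_j}}\,\tau_V\,e^{-i\xi\hat q_{A_{j'}}}.
\end{equation}
Send $A$ through $\L_{\eta,N_B}^{\otimes M}$. For $T\subseteq\{1,\dots,k\}$, let
\begin{equation}
I_T\equiv H(S_{T^c}B)-H(S_TEF).
\end{equation}
This is the coherent information when the environment obtains the systems $S_T$ and the receiver obtains the others.

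\begin{lemma}\label{lem:register}
Let $\eta\in(1/2,1)$, $N_B>0$, and $\Lambda=xd^{-2}\ln(1+1/N_B)$. For every $T$,
\begin{equation}
\liminf_{V\to\infty}I_T\ge M\QH+\max\{(k-2|T|)\ln L,\,-\Lambda\}-2ke^{-x}\ln L .
\end{equation}
\end{lemma}

The important point is that $\Lambda$ does not depend on $k$ or $L$.

\medskip
\begin{proof}
We write $I_T=[H(B)-H(EF)]+H(S_{T^c}|B)-H(S_T|EF)$ and bound the three parts in turn. The symbol $\approx$ means that the trace distance tends to zero as $V\to\infty$. By uniform continuity, such errors do not affect the limits of the conditional entropies.

The state of $B$ is a mixture of displaced thermal states, so $H(B)\ge Mg(\eta V)$ by concavity. Each mode of $E$ has mean photon number $(1-\eta)V+O(1)$, so $H(EF)\le Mg((1-\eta)V+O(1))+Mg(N_B)$. Hence
\begin{equation}\label{eq:part1}
\liminf_{V\to\infty}\,[H(B)-H(EF)]\ge M\QH .
\end{equation}

For the receiver, \eqref{eq:dilation} gives $\hat q_A=\hat q_B/\sqrt\eta-\sqrt d\,\hat q_C$. The displacement of $A_j$ can therefore be replaced by a displacement of $C_j$ before the beamsplitter, together with $U_j=e^{i\xi\hat q_{B_j}/\sqrt\eta}$ after it. By \eqref{eq:hot},
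\begin{equation}
\rho_{SB}\approx\frac1M\sum_{j,j'}\gamma_{jj'}\ket j\bra{j'}\otimes U_j\tau_{\eta V}U_{j'}^\dagger,\qquad
\gamma_{jj'}=\tr\big\{e^{-i\xi\sqrt d(\hat q_{C_j}-\hat q_{C_{j'}})}\theta(N_B)^{\otimes M}\big\}.
\end{equation}
Here $\gamma_{jj}=1$, while for $j\ne j'$ we have $\gamma_{jj'}=\gamma\equiv e^{-x(2N_B+1)}\le e^{-x}$. Since $U_j\tau_{\eta V}U_j^\dagger\approx\tau_{\eta V}$, it follows that
\begin{equation}
\rho_{SB}\approx(1-\gamma)\,\frac{I_S}{M}\otimes\tau_{\eta V}+\gamma\rho'_{SB}
\end{equation}
for some state $\rho'_{SB}$. Concavity and the dimension bound for conditional entropy give
\begin{equation}\label{eq:part2}
\liminf_{V\to\infty}H(S_{T^c}|B)\ge(k-|T|)\ln L-2ke^{-x}\ln L .
\end{equation}

For the environment, we use $\hat q_A=\hat q_E/\sqrt{1-\eta}+\hat q_C/\sqrt d$ instead. Put
\begin{equation}
W_j=e^{i\xi\hat q_{E_j}/\sqrt{1-\eta}},\qquad\ket{\psi_j}_{CF}=e^{i\xi\hat q_{C_j}/\sqrt d}\ket\psi_{CF}^{\otimes M}.
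\end{equation}
Apply \eqref{eq:hot} with $t=1-\eta$. The minus sign in \eqref{eq:dilation} is a phase shift of $C$ and does not change the partial trace over $C$. We obtain
\begin{equation}
\rho_{SEF}\approx\frac1M\sum_{j,j'}\ket j\bra{j'}\otimes W_j\tau_{(1-\eta)V}W_{j'}^\dagger\otimes\tr_C\ket{\psi_j}\bra{\psi_{j'}}.
\end{equation}
In the state on the right, measure all position quadratures of $E$. This cannot decrease $H(S_T|EF)$. Each $W_j$ becomes a phase $e^{i\varphi_j}$ determined by the outcome. So, given the outcome, the state of $SF$ is a marginal of the pure state
\begin{equation}
\ket\Phi_{SCF}=\frac1{\sqrt M}\sum_je^{i\varphi_j}\ket j_S\ket{\psi_j}_{CF}.
\end{equation}
The dimension bound gives $H(S_T|F)_\Phi\le|T|\ln L$. We also have
\begin{align}
H(S_T|F)_\Phi&=H(S_{T^c}C)_\Phi-Mg(N_B)\\
&\le(k-|T|)\ln L+H(C)_\Phi-Mg(N_B)\\
&\le(k-|T|)\ln L+\Lambda .
\end{align}
The equality holds because $\Phi$ is pure and $\Phi_F=\theta(N_B)^{\otimes M}$. The first inequality is subadditivity. For the second, note that $\Phi_C$ has mean photon number $MN_B+\xi^2/(2d)=MN_B+x/d^2$. Nonnegativity of relative entropy then gives $H(C)_\Phi\le-\tr\{\Phi_C\ln\theta(N_B)^{\otimes M}\}=Mg(N_B)+\Lambda$. These bounds hold for every outcome, so
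\begin{equation}\label{eq:part3}
\limsup_{V\to\infty}H(S_T|EF)\le\min\{|T|\ln L,\ (k-|T|)\ln L+\Lambda\}.
\end{equation}
Combining \eqref{eq:part1}, \eqref{eq:part2}, and \eqref{eq:part3} proves the lemma.
\end{proof}

\subsection{Sending the register through the thermal channel}

Encode each $S_i$ as a single photon in $L$ further modes, which we call carriers. Under the pure-loss channel $\L_{\eta,0}$, this photon reaches the receiver with probability $\eta$ and the environment otherwise. Both parties can tell which event occurred. The carriers thus act as $k$ independent erasure channels.

\begin{proposition}\label{prop:gain}
Let $0<\delta\le1/2$ and $N_B>0$. For integers $k,L\ge2$, set $n=L^k+kL$. Then
\begin{equation}\label{eq:gain}
I_c(\L_{\eta,N_B}^{\otimes n})-n\QH\ge\Big(\frac{\sqrt k}4-2-2k^2LN_B\Big)\ln L-9\ln k\,\ln\Big(1+\frac1{N_B}\Big)-3kL\delta-\ln2 .
\end{equation}
\end{proposition}

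\begin{proof}
Use the input \eqref{eq:input} with $x=\ln k$. Since $d\ge1/3$, we have $\Lambda\le9\ln k\,\ln(1+1/N_B)$.

Suppose first that the $kL$ carriers pass through $\L_{\eta,0}$. The coherent information is then $\mathbb E\,I_T$, where $T$ contains each index independently with probability $1-\eta$. The entropy of $T$ appears in both outputs and cancels. By Lemma~\ref{lem:register},
\begin{equation}\label{eq:ideal}
\liminf_{V\to\infty}\mathbb E\,I_T\ge M\QH+\big(\mathbb E\max\{k-2|T|,0\}-2\big)\ln L-\Lambda .
\end{equation}
Let $Y=(1-\eta)k-|T|$. It has mean zero and variance $v=k\eta(1-\eta)\ge3k/16$. Its fourth moment is $3v^2+v[1-6\eta(1-\eta)]\le3v^2$. Therefore
\begin{equation}\label{eq:binomial}
\mathbb E\max\{k-2|T|,0\}\ge2\,\mathbb E\max\{Y,0\}=\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt k}4 .
\end{equation}
The first inequality uses $\eta\ge1/2$, and the second is H\"older's inequality.

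Now restore the thermal noise on the carriers. Call their output $B_0$, and let $R$ purify the whole input. We have
\begin{equation}
I(R\rangle B_0B)=I(R\rangle B)+I(R;B_0|B),
\end{equation}
and the first term does not depend on the channel applied to the carriers. Let $I_0$ be the value of the second term under pure loss. Data processing gives $I_0\le I(R;S|B)\le2k\ln L$. The environment of the carriers is in the vacuum with probability $p=(1+N_B)^{-kL}\ge1-kLN_B$. Let the bit $X$ record whether this happens. Then
\begin{equation}\label{eq:noise}
I(R;B_0|B)\ge I(R;B_0X|B)-\ln2\ge pI_0-\ln2\ge I_0-2k^2LN_B\ln L-\ln2 .
\end{equation}
The first inequality holds because $X$ is a classical bit. The second follows from the chain rule and strong subadditivity.

Finally, $n\QH\le M\QH+3kL\delta$, because $\QH\le\ln\frac{1+\delta}{1-\delta}\le3\delta$. Together with \eqref{eq:ideal}, \eqref{eq:binomial}, and \eqref{eq:noise}, this gives \eqref{eq:gain}.
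\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\delta\le10^{-5}$ and
\begin{equation}
\exp\!\left(-\frac{10^{-5}}{\delta\ln(1/\delta)}\right)\le N_B\le\delta^4 .
\end{equation}
Then $Q(\L_{\eta,N_B},N_S)>\QH$ for all sufficiently large $N_S$.
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:gain}, take $L=2$ and $k=\lfloor(100\delta)^{-2}\rfloor$. Then $k\ge10^6$ and $1/(101\delta)\le\sqrt k\le1/(100\delta)$. It follows that $2k^2LN_B\le1$ and $3kL\delta\le0.06\sqrt k$. Furthermore,
\begin{equation}
9\ln k\,\ln(1+1/N_B)\le36\ln(1/\delta)\ln(1/N_B)\le36\cdot10^{-5}/\delta\le0.04\sqrt k .
\end{equation}
Since $(\ln2)/4>0.17$, the right side of \eqref{eq:gain} is at least $0.07\sqrt k-4\ln2>0$. So some finite-energy input to $n$ uses has coherent information above $n\QH$, and \eqref{eq:cap} gives the claim.
\end{proof}

\section{Comparison of the bounds}\label{sec:compare}

\subsection{Superadditivity of coherent information}

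The regions in Theorems~\ref{thm:upper} and~\ref{thm:lower} overlap, which gives our main result.

\begin{theorem}\label{thm:main}
Let $c$ be the constant of Theorem~\ref{thm:upper}. Let $n\ge1$ and $0<\delta\le10^{-5}$, and suppose that $N_B$ lies in the window \eqref{eq:window}. Then, for every $m\le n$ and all sufficiently large $N_S$,
\begin{equation}
\tfrac1mI_c(\L_{\eta,N_B}^{\otimes m},N_S)\le\tfrac1mI_c(\L_{\eta,N_B}^{\otimes m})=\QH<Q(\L_{\eta,N_B},N_S)\le Q(\L_{\eta,N_B}).
\end{equation}
For each $n$, these hypotheses hold on a set of parameters $(\eta,N_B)$ with nonempty interior.
\end{theorem}

\begin{proof}
The equality is Theorem~\ref{thm:upper}, and the strict inequality is Theorem~\ref{thm:lower}. The other two inequalities hold by definition. As $\delta\to0$, the lower end of \eqref{eq:window} decreases faster than any power of $\delta$, which proves the last claim.
\end{proof}

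Note that $\QH>0$ throughout the window, because $\ln(1/d)\ge2\delta$ and $g(N_B)\le2\sqrt{N_B}\le2\delta^3$. The superadditivity thus occurs where thermal inputs already give a positive rate and are optimal for short blocks. The next proposition estimates where the short blocks end.

\begin{proposition}\label{prop:length}
Fix $a>6$ and let $N_B=\delta^a$. There is an integer $k$, depending only on $a$, such that the following holds for all sufficiently small $\delta>0$. The smallest $n$ with $I_c(\L_{\eta,N_B}^{\otimes n})>n\QH$ satisfies
\begin{equation}
c^{1/4}\delta^{-(a-6)/4}<n\le2\delta^{-k},
\end{equation}
and $Q(\L_{\eta,N_B})-I_c(\L_{\eta,N_B})\ge\delta^k/2$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:upper} gives the lower bound on $n$, and also $I_c(\L_{\eta,N_B})=\QH$ for small $\delta$. Choose $k$ with $\sqrt k/4\ge3+9a\ln k$, and let $L=\lfloor1/\delta\rfloor$. As $\delta\to0$, the right side of \eqref{eq:gain} is at least $\ln(1/\delta)-O(1)$, so it eventually exceeds one. The corresponding block length is $L^k+kL\le2\delta^{-k}$.
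\end{proof}

\subsection{Nonadditivity of quantum capacity for two single-mode channels}

The lower bound needed $\eta$ near $1/2$ only because the carriers passed through the thermal channel. With a second channel for the carriers, this restriction disappears. To draw a conclusion about capacities, we use the result \cite[Theorem~1]{MCFGL26} that $Q(\L_{\eta,N_B})=\QH$ whenever $N_B>0$, $\eta<1$, and
\begin{equation}\label{eq:exact}
d+(4+6N_B)d^2\le\big(\sqrt{N_B+1}-\sqrt{N_B}\big)^2 .
\end{equation}
For each $N_B$, this condition holds at all sufficiently high transmissivities. Assistance by a second channel at fixed total energy is also studied in \cite{X26a}.

\begin{theorem}\label{thm:pair}
For all $\eta\in(1/2,1)$ and $N_B>0$, we have $Q(\L_{\eta,N_B}\otimes\L_{1/2,0})>\QH$. In particular, if \eqref{eq:exact} holds, then
\begin{equation}
Q(\L_{\eta,N_B}\otimes\L_{1/2,0})>Q(\L_{\eta,N_B})+Q(\L_{1/2,0}).
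\end{equation}
\end{theorem}

\begin{proof}
Take $k=1$ and $x=\ln8$ in \eqref{eq:input}, and send the $L$ carriers through $\L_{1/2,0}$. This uses the product channel $L$ times. The coherent information is $(I_\emptyset+I_{\{1\}})/2$. By Lemma~\ref{lem:register}, its limit inferior is at least $L\QH+\frac14\ln L-\frac12\Lambda$, which exceeds $L\QH$ for large $L$. The second claim follows from $Q(\L_{1/2,0})=0$ \cite{WPG07}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the superadditivity left open by the bounds of \cite{SWAT18} does occur. For every block length there are thermal channels on which the Holevo--Werner rate is optimal among all finite-energy inputs of that length, and yet lies below the quantum capacity. Theorem~\ref{thm:lower} also limits the recent low-noise capacity formulas. As $\eta\downarrow1/2$, an interval $0\le N_B\le N^*$ on which $Q=\QH$ must have $N^*$ smaller than every power of $2\eta-1$.

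Our examples have $\eta$ very close to $1/2$ and very small noise, and the gain per use is tiny. We have not optimized the constants, and we have not determined the capacity inside the window. The channel in Theorem~\ref{thm:main} depends on $n$, so it remains open whether one fixed thermal channel needs unboundedly long blocks. It also remains open whether the coherent information of amplifier or additive-noise channels can be superadditive. Our carriers rely on the erasure of single photons, which has no direct counterpart for those channels.

\end{document}
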